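\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gap}{\mathrm{Gap}}

\begin{document}
\title{Convergence of Scheduled Federated Learning in Wireless Networks: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Yang, Liu, Quek, and Poor on scheduling for federated learning (FL) bounds the number of communication rounds needed to reach a given duality gap. The bound depends only on the target gap, the sample size, the local error level, and the probability that an update is delivered. In this paper, the theorem is shown to be false as stated, so it has no proof at full strength. Two examples with two users show that the rate lacks a condition number and that the algorithm need not converge. The theorem is then repaired by acknowledging delivered updates and restoring one explicit factor in the rate. The repaired statement has a short proof, in which a single inequality for the Lagrangian controls both the progress per round and the duality gap. It covers random scheduling (RS), round robin (RR), and proportional fair (PF) scheduling. Its exponent is tight to within a factor of two for RS and PF, and four for RR.
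\end{abstract}

\section{Introduction}
In wireless FL, an access point (AP) fits a model to data that stay on the user equipments (UEs). Only a few UEs can transmit in a round, and fading and interference destroy some of their packets. A convergence theorem for this setting should say how much these two effects slow down training. Yang \emph{et al.} \cite{Yang} proposed such a theorem for a dual ascent method and used it to compare scheduling policies.

The relevant optimization literature follows two directions. The primal-dual direction starts from stochastic dual coordinate ascent (SDCA) \cite{SDCA}; see \cite{Note} for a recent account. CoCoA \cite{Ma} extends that analysis to inexact local solvers, and MOCHA \cite{Mocha} also allows nodes to drop out at random. Bounds on the dual error are converted into bounds on the duality gap in \cite{Dunner,LeeChang}. The block-coordinate direction compares each step with a move toward an optimal point. It treats random blocks \cite{RT}, inexact subproblems \cite{LeeWright}, and cyclic orders \cite{BT,Li,Latafat}. The linear rates in both directions depend on a condition number, whereas the rate in \cite{Yang} does not.

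\subsection{Approach and Summary of Contributions}
We work with the Lagrangian, compare the local solutions with a step toward an \emph{arbitrary} dual point, and take the supremum over that point at the end. Our results are as follows.
\begin{itemize}
\item We disprove \cite[Theorem 1]{Yang} under each of the three policies. The stated rate fails (Proposition~\ref{prop:rate}), and the expected gap can stay bounded away from zero (Proposition~\ref{prop:stall}).
\item We prove a corrected theorem (Theorem~\ref{thm:main}). It differs from the original in two ways: a UE applies its update only if the AP received it, and the rate contains a conditioning factor. Under a standard normalization, the original formula then holds with a modified error level (Corollary~\ref{cor:form}).
\item We show that the conditioning factor has the right order (Proposition~\ref{prop:tight}).
\end{itemize}

For RS and PF, the corrected rate is essentially known from \cite[Theorem 4.2]{Ma}, \cite[Theorem 1]{Mocha}, and \cite{Dunner}, and our contribution is the shorter argument. The SDCA and CoCoA proofs select a subgradient of every loss, expand the gap by the Fenchel--Young equality, and carry a residual term into the recursion. The block-coordinate proofs use a dual optimum and need a separate result to reach the gap. Our proof uses none of these steps and does not invoke strong duality. It does borrow the idea of cancelling a quadratic penalty against strong concavity along a segment \cite{SDCA,RT}. For RR, we borrow the comparison with the start of a cycle from \cite{BT}. We have not found the RR bound, with both packet loss and inexact solvers, in earlier work.

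Sections II and III give the model and the algorithms. Section IV states the convergence results, Section V presents the examples, and Section VI concludes. All references to \cite{Yang} are to its arXiv text.

\section{System Model}
\subsection{Network Structure and Propagation Channel}
An AP serves $K$ UEs over $N$ subchannels, and $G=K/N$ is an integer. Let $I_{k,t}=1$ if UE $k$ is scheduled in round $t$ and its packet is decoded, and let $I_{k,t}=0$ otherwise. At most $N$ of these indicators equal one in any round. As in \cite{Yang}, the downlink is error free. The propagation model enters our analysis only through the $I_{k,t}$.

\subsection{Federated Learning}
The columns $x_1,\dots,x_n$ of $X\in\R^{d\times n}$ are partitioned into $K$ blocks, one per UE. For $h\in\R^n$, let $h_{[k]}$ agree with $h$ on block $k$ and vanish elsewhere, and define $X_{[k]}$ likewise. For a given $\xi>0$, the AP seeks to minimize
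\begin{equation}
P(w)=\frac1n\sum_{i=1}^n\ell_i(x_i^Tw)+\xi r(w).
\end{equation}

\subsection{Scheduling Policies}
Under RS, the AP picks $N$ UEs uniformly at random. Under PF, it picks the $N$ UEs whose channels are best relative to their averages. Under RR, it serves $G$ fixed groups of $N$ UEs in cyclic order. We call UE $k$ \emph{eligible} in every round under RS and PF, and in the rounds of its own group under RR. Each UE is thus eligible once every $W$ rounds, where $W=1$ for RS and PF and $W=G$ for RR.

\section{Distributed Computing and Parameter Update}
We keep the assumptions of \cite{Yang}, where convexity of the losses is implicit.
\begin{assumption}\label{as:r}
The regularizer $r:\R^d\to\R$ is $\zeta$-strongly convex.
\end{assumption}
\begin{assumption}
Each loss $\ell_i:\R\to\R$ is convex and $1/\mu$-smooth.
\end{assumption}

The only outside results we use are the following textbook facts about conjugates \cite[Chapter E]{HL}. First, $\ell_i^{**}=\ell_i$ and $\ell_i^*$ is $\mu$-strongly convex. Second, $r^*$ is finite with a $1/\zeta$-Lipschitz gradient, and $\nabla r^*(v)$ maximizes $v^Tw-r(w)$ over $w$.

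\subsection{Local Decomposition}
Define
\begin{equation}
L(w,a)=\xi r(w)-\frac1n w^TXa-\frac1n\sum_{i=1}^n\ell_i^*(-a_i),
\qquad v(a)=\frac{Xa}{\xi n},\qquad w(a)=\nabla r^*(v(a)).
\end{equation}
The function $L(w,\cdot)$ is separable and $(\mu/n)$-strongly concave, and
\begin{equation}\label{eq:PD}
P(w)=\sup_b L(w,b),\qquad
D(a):=\min_w L(w,a)=L(w(a),a)=-\xi r^*(v(a))-\frac1n\sum_{i=1}^n\ell_i^*(-a_i).
\end{equation}
Hence $D^*:=\sup D\le P(w)$ for every $w$. We call $a$ \emph{feasible} if $D(a)$ is finite, and write
\begin{equation}
\delta(a)=D^*-D(a),\qquad \Gap(a)=P(w(a))-D(a),\qquad q(h)=\frac{\|Xh\|^2}{2\xi\zeta n^2}.
\end{equation}
In round $t$, the AP holds a vector $v^t$, which defines the model $w^t=\nabla r^*(v^t)$. UE $k$ approximately maximizes
\begin{equation}\label{eq:local}
L(w^t,a^t+h)-L(w^t,a^t)-Kq(h)
\end{equation}
over all $h$ supported on block $k$. This is the subproblem $\Delta D_k$ of \cite{Yang}, with the prescribed $\kappa=K/\zeta$, minus its value at $h=0$. Assumption 3 of that paper therefore reads as follows.
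\begin{assumption}\label{as:beta}
For some $\beta\in(0,1)$, each local solution $\Delta a^t_{[k]}$ attains at least $1-\beta$ times the supremum of \eqref{eq:local}.
\end{assumption}

\subsection{Parameter Updates}
Let $\mathcal H_t$ be the history up to and including the local solutions of round $t$, but excluding the scheduling and fading of that round.
\begin{assumption}\label{as:U}
For some $U>0$, we have $\mathbb P(I_{k,t}=1\mid\mathcal H_t)\ge U$ whenever UE $k$ is eligible in round $t$.
\end{assumption}

In \cite{Yang}, channel outcomes are treated as independent across rounds, so this holds with equality for the update success probability $U=\mathcal U_k^z$ of policy $z$. For RR, $U$ is the value of $\mathcal U_k^z$ in a scheduled round. We allow arbitrary dependence between UEs, and we do not revisit the stochastic-geometry approximations of $\mathcal U_k^z$.

\subsection{Federated Learning in Wireless Networks}
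Algorithm 2 of \cite{Yang}, which we call the \emph{original algorithm}, performs the updates
\begin{equation}\label{eq:orig}
a^{t+1}=a^t+\eta^t\sum_k\Delta a^t_{[k]},\qquad
v^{t+1}=v^t+\frac1{\xi n}\sum_k I_{k,t}X\Delta a^t_{[k]},
\end{equation}
where $\eta^0=K/(2N)$ and $\eta^t=\frac1{Nt}\sum_{l<t}\sum_kI_{k,l}$ for $t\ge1$. The two updates use different weights, so in general $v^t\ne v(a^t)$.

Algorithm~\ref{alg:ack} replaces $\eta^t$ by the indicator $I_{k,t}$. This costs one downlink bit per scheduled UE and preserves $v^t=v(a^t)$. It amounts to CoCoA with dropped nodes, as in \cite{Mocha}.

\begin{algorithm}[H]
\caption{Wireless FL with Acknowledgements}\label{alg:ack}
\begin{algorithmic}[1]
\STATE Fix a feasible $a^0$ and set $v^0=v(a^0)$.
\FOR{$t=0,\dots,T-1$}
\STATE Each UE $k$ computes $\Delta a^t_{[k]}$ from \eqref{eq:local}. If scheduled, it sends $X\Delta a^t_{[k]}/(\xi n)$.
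\STATE The AP updates $v^t$ as in \eqref{eq:orig}, and broadcasts $v^{t+1}$ and the acknowledgements.
\STATE Each UE $k$ sets $a^{t+1}_{[k]}=a^t_{[k]}+I_{k,t}\Delta a^t_{[k]}$.
\ENDFOR
\STATE Output $w^T=\nabla r^*(v^T)$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
This section concerns Algorithm~\ref{alg:ack}. The main proofs are in the appendix.

\subsection{Preliminaries}
The conditioning of the problem is measured by
\begin{equation}
\chi=\frac{\max_k\|X_{[k]}\|^2}{\xi\zeta\mu n},\qquad s_m=\frac1{1+m\chi}\quad(m>0),
\end{equation}
where the matrix norm is the spectral norm. For feasible $a$, define the surrogate gain and its supremum by
\begin{equation}
F_m(h;a)=L(w(a),a+h)-D(a)-m\sum_kq(h_{[k]}),\qquad \Gamma_m(a)=\sup_hF_m(h;a).
\end{equation}
Since $F_m(0;a)=0$ and $L(w,\cdot)$ is separable, $F_m(h;a)=\sum_kF_m(h_{[k]};a)$. Therefore $\Gamma_m=\sum_k\Gamma_{m,k}$, where $\Gamma_{m,k}\ge0$ is the supremum over block $k$ alone. On block $k$, the function $F_K(\cdot;a^t)$ is exactly \eqref{eq:local}.

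\begin{lemma}\label{lem:key}
Let $a$ be feasible.
\begin{itemize}
\item[(i)] If $h$ is supported on at most $m$ blocks, then $D(a+h)-D(a)\ge F_m(h;a)$.
\item[(ii)] For every $m>0$, we have $\Gamma_m(a)\ge s_m\Gap(a)$.
\end{itemize}
In particular,
\begin{equation}\label{eq:chain}
s_K\Gap(a)\le\Gamma_K(a)\le\delta(a)\le\Gap(a).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

By \eqref{eq:chain}, the gain available to the UEs, the dual error, and the duality gap all agree to within the factor $s_K$.

\subsection{Analysis}
\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:r}--\ref{as:U} hold. Set $\bar s=s_K$ for RS and PF, and $\bar s=s_{2K}$ for RR. Then, for every $T\ge0$, Algorithm~\ref{alg:ack} satisfies
\begin{equation}\label{eq:main}
\E\big[P(w^T)-D(a^T)\big]\le\frac{\delta(a^0)}{s_K}\,\big(1-(1-\beta)\bar sU\big)^{\lfloor T/W\rfloor}.
\end{equation}
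\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

For comparison, \cite[Theorem 1]{Yang} asserts that the original algorithm has expected gap below $\varepsilon$ whenever
\begin{equation}\label{eq:claim}
T\ge W\,\frac{\log(\varepsilon/n)}{\log\big(1-(1-\beta)U\big)}.
\end{equation}
The factor $W=G$ for RR comes from Corollary 2 of that paper. Omitting it would only strengthen the assertion.

\begin{corollary}\label{cor:form}
In Theorem~\ref{thm:main}, suppose that $\delta(a^0)<ns_K$ and that $T$ is a multiple of $W$. If \eqref{eq:claim} holds with $\beta$ replaced by $\tilde\beta=1-(1-\beta)\bar s$, then the expected gap is below $\varepsilon$.
\end{corollary}
\begin{IEEEproof}
The prefactor in \eqref{eq:main} is less than $n$, and the power is at most $\varepsilon/n$.
\end{IEEEproof}

\begin{remark}
Suppose that $\ell_i\ge0$, $\ell_i(0)\le1$, $r\ge0=r(0)$, and $a^0=0$. Then $D(0)\ge0$ and $D^*\le P(0)\le1$, so $\delta(a^0)\le1$. For equal blocks with $\|x_i\|\le1$, we also have $K\chi\le1/(\xi\zeta\mu)$. The hypothesis $\delta(a^0)<ns_K$ then holds for $n>1+1/(\xi\zeta\mu)$.
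\end{remark}

\begin{remark}
The proof in \cite{Yang} has three gaps. Its Appendix A identifies the vector held by the AP with $v(a^t)$. Its Appendix B introduces an unspecified factor $\bar s\in(0,1)$ and omits it from the recursion that follows. Finally, that recursion bounds $\delta$ rather than the duality gap.
\end{remark}

\begin{remark}
RS and PF share the same $\bar s$, so their bounds are still ordered by $U$. In contrast, \eqref{eq:main} does not establish a general advantage of RR over RS at low decoding thresholds, as reported in \cite{Yang}.
\end{remark}

\subsection{Special Cases}
Only $N$ updates can arrive in a round, so the penalty $Kq$ is larger than RS and PF require. Scaling the penalty to the batch size, as in mini-batch SDCA \cite{TRS}, improves the bound.
\begin{corollary}
Under RS or PF, replace $K$ by $N$ in \eqref{eq:local}. Then \eqref{eq:main} holds with $\bar s=s_N$.
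\end{corollary}
\begin{IEEEproof}
In \eqref{eq:step} and \eqref{eq:rs} below, use Lemma~\ref{lem:key} with $m=N$ instead of $m=K$.
\end{IEEEproof}

\section{Counterexamples and Tightness}
All examples have $d=1$, one data point per UE, $r(w)=w^2/2$, and $\ell_k(u)=(u-y_k)^2/2$. Thus $n=K$ and $\mu=\zeta=1$. Unless stated otherwise, $a^0=0$ and $v^0=0$. Exact local solutions satisfy Assumption~\ref{as:beta} for every $\beta$.

\subsection{Failure of the Original Theorem}
In \emph{Example A}, $K$ is even, $x_k=1$, and $y_k=(-1)^k$. Here $s_K=\xi/(1+\xi)$.

\begin{proposition}\label{prop:rate}
Run the original algorithm on Example A with $K=2$, $N=1$, and exact local solutions. For every policy, every channel realization, and every $w$,
\begin{equation}
P(w)-D(a^T)\ge\tfrac12(1-s_K)^{2T}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

Take $\xi=1/999$, $\beta=1/2$, $\varepsilon=0.1$, and $U\ge2/5$. All three policies attain such a $U$ when the decoding threshold is low enough. The right side of \eqref{eq:claim} is at most $2\log(0.05)/\log(0.8)<27$, so the original theorem promises a gap below $0.1$ at $T=28$. In fact, the gap is at least $\frac12(0.999)^{56}>0.47$ on every sample path.

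Correcting the rate alone does not suffice. In \emph{Example B}, $K=2$, $N=1$, $\xi=1/2$, $x_1=y_1=1$, and $x_2=y_2=0$.

\begin{proposition}\label{prop:stall}
Run the original algorithm on Example B with exact local solutions. Suppose that Assumption~\ref{as:U} holds with equality and $U<1$. Under each policy, there is an event of positive probability on which, for all $T\ge8$,
\begin{equation}
P(w^T)-\min P>\tfrac1{72}\qquad\text{and}\qquad \delta(a^T)>\tfrac1{72}.
\end{equation}
In particular, the expected gap does not tend to zero, whether it is evaluated at $w^T$ or at $w(a^T)$.
\end{proposition}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\subsection{Tightness of the Corrected Theorem}
\begin{proposition}\label{prop:tight}
Run Algorithm~\ref{alg:ack} on Example A, and let each UE return $1-\beta$ times its exact local solution. Suppose that Assumption~\ref{as:U} holds with equality. For RR, let $N$ be even and let each group consist of consecutive UEs. Then Assumption~\ref{as:beta} holds and, for every multiple $T$ of $W$,
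\begin{equation}
\E[\Gap(a^T)]\ge\tfrac12\big(1-(1-\beta)s_KU\big)^{2T/W}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

Since $s_K\to0$ as $\xi\to0$, acknowledgements alone do not rescue \eqref{eq:claim} either. For RS and PF, the exponent in \eqref{eq:main} cannot be improved by more than a factor of two. For RR the factor is at most four, because $-\log(1-ps_m)=\int_{1-p}^1du/(u+m\chi)$, with $p=(1-\beta)U$, loses at most half its value when $m$ is doubled.

\section{Conclusion}
The convergence theorem of \cite{Yang} does not hold as stated. It becomes true once the UEs discard undelivered updates and the rate includes the conditioning of the problem, and neither change suffices without the other. The corrected theorem follows from the chain \eqref{eq:chain} for RS and PF, and from one further estimate for RR. The best constant for RR is left open.

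\section*{Appendix}
\subsection*{A. Proof of Lemma~\ref{lem:key}}
Write $w=w(a)$.

(i) Smoothness of $r^*$ gives $\xi r^*(v(a+h))\le\xi r^*(v(a))+\frac1nw^TXh+q(h)$. By \eqref{eq:PD}, this says that $D(a+h)\ge L(w,a+h)-q(h)$. By the Cauchy--Schwarz inequality, $q(h)\le m\sum_kq(h_{[k]})$.

(ii) Let $b$ be any feasible point, and put $s=s_m$ and $h=s(b-a)$. Since $sm\chi=1-s$,
\begin{equation*}
m\sum_kq(h_{[k]})\le m\chi\frac{\mu}{2n}\|h\|^2=s(1-s)\frac{\mu}{2n}\|b-a\|^2 .
\end{equation*}
Strong concavity of $L(w,\cdot)$ and the identity $L(w,a)=D(a)$ give
\begin{equation*}
L(w,a+h)-D(a)\ge s\big[L(w,b)-D(a)\big]+s(1-s)\frac{\mu}{2n}\|b-a\|^2 .
\end{equation*}
Subtracting yields $\Gamma_m(a)\ge s[L(w,b)-D(a)]$. The supremum of the right side over $b$ is $s\Gap(a)$.

The three inequalities in \eqref{eq:chain} are (ii), (i) with $m=K$, and $D^*\le P(w)$.

\subsection*{B. Proof of Theorem~\ref{thm:main}}
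Let $h^t=a^{t+1}-a^t$. By Lemma~\ref{lem:key}(i) and Assumption~\ref{as:beta},
\begin{equation}\label{eq:step}
\delta(a^t)-\delta(a^{t+1})\ge F_K(h^t;a^t)\ge(1-\beta)\sum_kI_{k,t}\Gamma_{K,k}(a^t)\ge0 .
\end{equation}
Thus the iterates stay feasible and $\delta(a^t)$ never increases. Since $\Gap\le\delta/s_K$ by \eqref{eq:chain}, it suffices to show that $\E[\delta]$ contracts by the factor $1-(1-\beta)\bar sU$ every $W$ rounds.

\emph{RS and PF.} Taking conditional expectations in \eqref{eq:step} and using Lemma~\ref{lem:key}(ii) gives
\begin{equation}\label{eq:rs}
\E[\delta(a^t)-\delta(a^{t+1})\mid\mathcal H_t]\ge(1-\beta)U\,\Gamma_K(a^t)\ge(1-\beta)Us_K\,\delta(a^t),
\end{equation}
which completes the proof for these two policies.

\emph{RR.} Number the rounds of a cycle $0,\dots,G-1$, and let $t_k$ be the turn of UE $k$. Each $h^t$ is supported on at most $N$ blocks, so Lemma~\ref{lem:key}(i) applies with $m=N$. Summing over the cycle, we obtain a surplus over \eqref{eq:step}:
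\begin{equation}\label{eq:cycle}
\delta(a^0)-\delta(a^G)\ge(1-\beta)\sum_kI_{k,t_k}\Gamma_{K,k}(a^{t_k})+S,
\qquad S=(K-N)\sum_kq\big(h^{t_k}_{[k]}\big).
\end{equation}
Note that $0\le S\le\delta(a^0)$. This surplus pays for the movement of the model during the cycle. For $t<G$, the vector $a^t-a^0$ is a sum of at most $K-N$ of the vectors $h^{t_k}_{[k]}$. The Lipschitz bound on $\nabla r^*$ and the Cauchy--Schwarz inequality therefore give
\begin{equation*}
\frac{\xi\zeta}2\|w^t-w^0\|^2\le q(a^t-a^0)\le S .
\end{equation*}
Block $k$ is unchanged until round $t_k$. For $h$ supported on that block, Young's inequality then yields
\begin{align*}
F_K(h;a^{t_k})&=F_K(h;a^0)-\frac1n(w^{t_k}-w^0)^TXh\\
&\ge F_K(h;a^0)-Kq(h)-\frac{\xi\zeta}{2K}\|w^{t_k}-w^0\|^2
\ \ge\ F_{2K}(h;a^0)-\frac SK .
\end{align*}
Taking suprema over $h$ and summing over $k$ gives $\sum_k\Gamma_{K,k}(a^{t_k})\ge\Gamma_{2K}(a^0)-S$ on every sample path. Now take expectations in \eqref{eq:cycle}, conditioning the $k$-th summand on $\mathcal H_{t_k}$. Using $(1-\beta)U\le1$ and Lemma~\ref{lem:key}(ii), we obtain
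\begin{equation*}
\E[\delta(a^0)-\delta(a^G)]\ge(1-\beta)U\,\E[\Gamma_{2K}(a^0)-S]+\E[S]\ge(1-\beta)Us_{2K}\,\E[\delta(a^0)].
\end{equation*}

\subsection*{C. Proof of Propositions~\ref{prop:rate} and~\ref{prop:tight}}
Write $s=s_K$. In Example A, $\ell_k^*(-a_k)=a_k^2/2-y_ka_k$, so
\begin{equation*}
D(a)=\frac12-\frac{\|a-y\|^2}{2K}-\frac{(\sum_ka_k)^2}{2\xi K^2},\qquad D^*=D(y)=\frac12 .
\end{equation*}
For a set $J$ of UEs, let $e_J(a)=\frac1K\sum_{k\in J}y_k(y_k-a_k)$, and write $e$ when $J$ contains all UEs. Then $e(0)=1$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:e}
P(w)-D(a)\ge\delta(a)\ge\tfrac12e(a)^2\qquad\text{for all }w,a .
\end{equation}
The local objective \eqref{eq:local} equals $\frac1K[(y_k-a_k^t-w^t)h-h^2/(2s)]$, and its maximizer is $\hat h_k=s(y_k-a_k^t-w^t)$. If $\sum_{k\in J}y_k=0$, then $w^t$ cancels in the sum
\begin{equation}\label{eq:cancel}
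\frac1K\sum_{k\in J}y_k\hat h_k=s\,e_J(a^t).
\end{equation}

For Proposition~\ref{prop:rate}, \eqref{eq:orig} and \eqref{eq:cancel} give $e(a^{t+1})=(1-\eta^ts)e(a^t)$. With $K=2$ and $N=1$, every $\eta^t$ lies in $[0,1]$. Hence $|e(a^T)|\ge(1-s)^T|e(a^0)|$, and \eqref{eq:e} gives the result. This inequality holds for any $a^0$ and $v^0$, so a random start does not help unless $e(a^0)=0$ almost surely.

For Proposition~\ref{prop:tight}, the step $(1-\beta)\hat h_k$ attains the fraction $1-\beta^2\ge1-\beta$ of the maximum, as Assumption~\ref{as:beta} requires. The set $J$ of eligible UEs in any round satisfies $\sum_{k\in J}y_k=0$. By \eqref{eq:cancel}, that round multiplies $\E[e_J]$ by $1-(1-\beta)sU$, and it leaves the other UEs unchanged. Thus $\E[e(a^T)]=(1-(1-\beta)sU)^{T/W}$. The result follows from \eqref{eq:e} and Jensen's inequality.

\subsection*{D. Proof of Proposition~\ref{prop:stall}}
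In Example B,
\begin{equation*}
P(w)=\tfrac18+\tfrac12\big(w-\tfrac12\big)^2,\qquad D(a)=\tfrac18-\tfrac12\big(a_1-\tfrac12\big)^2-\tfrac14a_2^2 .
\end{equation*}
Put $\rho^t=1-a_1^t-w^t$. The local objective of UE 1 is $\frac12\rho^th-\frac34h^2$, with maximizer $\rho^t/3$. Hence \eqref{eq:orig} becomes
\begin{equation*}
a_1^{t+1}=a_1^t+\frac{\eta^t\rho^t}3,\qquad w^{t+1}=w^t+\frac{I_{1,t}\rho^t}3,\qquad
\rho^{t+1}=\Big(1-\frac{\eta^t+I_{1,t}}3\Big)\rho^t .
\end{equation*}
Since $\rho^0=1$ and $\eta^t\in[0,1]$, we have $\rho^t\ge0$ for all $t$. Therefore $a_1^t$ never decreases, and $w^t\le1-a_1^t$.

Consider the event that, in rounds $0,\dots,7$, UE 1 is never decoded and UE 2 is decoded whenever it is eligible. Its probability is $U^8$ under RS and PF, and $U^4(1-U)^4$ under RR. On this event, $w^t=0$ for $t\le8$. Moreover, $\eta^0=1$ and $\eta^t\ge\lfloor t/2\rfloor/t\ge1/3$ for $2\le t\le7$. Hence
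\begin{equation*}
1-a_1^8=\prod_{t=0}^7\Big(1-\frac{\eta^t}3\Big)\le\frac23\Big(\frac89\Big)^6<\frac13 .
\end{equation*}
It follows that $a_1^T>2/3$ and $w^T<1/3$ for all $T\ge8$. Both suboptimalities then exceed $\frac12(\frac16)^2=\frac1{72}$.

With $8$ replaced by a larger constant, the same argument applies if $\eta^t\equiv U$, or if the running average is normalized by $K$ instead of $N$.

\end{document}
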